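\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{hyp}{Assumption}
\newcommand{\DID}{\text{DID}}
\newcommand{\CI}{\text{CI}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Dr}{\mathcal{D}^{\text{r}}_1}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\convP}{\stackrel{P}{\longrightarrow}}
\newcommand{\convL}{\stackrel{d}{\longrightarrow}}

\title{Inference on Intertemporal Treatment Effects: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of de Chaisemartin and D'Haultf\oe uille on difference-in-differences estimators of intertemporal treatment effects. The theorem says that their event-study estimator is consistent and asymptotically normal, and that their confidence interval is asymptotically conservative, and sometimes exact. Their variance estimator is a residual sum of squares. We bound it from below by adding the unknown vector of means as one more regressor. This removes all heterogeneity in means at the cost of one degree of freedom, so the limit of the variance estimator never has to be found. We also show that the theorem's rate condition on the number of control groups can be relaxed.
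\end{abstract}

\section{Introduction}

We consider inference in a panel of $G$ groups whose treatment can take many values, can move up or down, and can have lasting effects. For this setting, \citet{dCDH}, hereafter dCDH, introduce an estimator $\DID_\ell$ of an average effect $\delta_\ell$ of $\ell$ periods of exposure to a changed treatment. Their Theorem 1 makes four claims, all conditional on the design: $\DID_\ell$ is consistent; it is asymptotically normal; a confidence interval around it is asymptotically conservative; and that interval is asymptotically exact in an i.i.d.\ special case. We prove all four.

\medskip
Up to scale, $\DID_\ell$ is a sum of independent variables $U_1,\dots,U_G$, so the first two claims reduce to bounds on some weights. The difficulty lies in the coverage claims. The means $\mu_g$ of the $U_g$ are unknown and vary across groups. The variance estimator centers $U_g$ at the average of its cohort, which need not be close to $\mu_g$. In a cohort that stays small, that average does not even approach its own expectation.

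\medskip
Our proof avoids studying those averages. Write $\bm U=\bm\mu+\bm\eps$, and let $H\subset\mathbb R^G$ be the span of the cohort indicators. Up to scale, the standard error is the Euclidean distance from $\bm U$ to $H$, and
\begin{equation}\label{eq:key}
\dist(\bm U,H)\;\ge\;\dist(\bm U,H+\mathbb R\bm\mu)\;=\;\dist(\bm\eps,H+\mathbb R\bm\mu),
\end{equation}
with equality if $\bm\mu\in H$. The right-hand side is the length of the noise vector after a bounded number of directions have been removed. By a trace computation, it is asymptotically equivalent to $\|\bm\eps\|$, which is the correct normalization. The inequality in \eqref{eq:key} then gives conservative coverage, and its equality case gives exact coverage.

\medskip
Section 2 lays out the model. Section 3 states the theorem, the two lemmas from which it follows, and an extension. All proofs are in the Appendix. They use no result of dCDH, and rely only on Lyapunov's central limit theorem, Slutsky's lemma and elementary inequalities.

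\subsection*{Related literature}

The estimator, its unbiasedness, its representation as a sum of independent terms, and the use of Lyapunov's theorem are due to dCDH. Their route to conservative coverage is described in \citet[Section 2.3]{companion}. One first argues that the estimated centers can be replaced by their expectations, and then that a second moment around any constant is at least the variance. Inequality \eqref{eq:key} replaces both steps. It requires no approximation of the cohort averages, no distinction between large and small cohorts, and no control of products of means and noise. The original proof is in the Web Appendix of dCDH, which we were unable to consult, so this comparison rests on their main text and on the description just cited. We know of no other proof of the theorem. \citet[Theorem 3]{BJS} give a related conservative variance estimator for binary and staggered treatments.

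\medskip
Outside of difference-in-differences, the closest work is \citet{Fogarty}. He builds variance estimators for stratified experiments from projection matrices, and shows by a trace computation that they are conservative in expectation. To justify inference, he derives their probability limits, assuming bounded fourth moments and convergent population moments. \citet{AAIW} also obtain conservative variance estimators by regressing on fixed attributes. For conservative inference with heterogeneous means in general, see \citet{KBB}, \citet{Yap} and \citet{DLZZ}. Thus, viewing the variance estimator as a projection residual is not new.

\medskip
Two classical ideas also enter. Splitting off the direction of the mean is the textbook way to write a non-central chi-squared variable as a central one, with one less degree of freedom, plus a square. The link between asymptotic normality of a sum and stability of the sum of squares goes back to \citet{Raikov}; we prove the case we need by a standard truncation. Our contribution is to use the first idea, sample by sample and without normality, in place of an asymptotic analysis of the variance estimator.

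\section{Setup, design, and assumptions}

\subsection{Setup}

\paragraph{Treatments and outcomes.} Groups $g=1,\dots,G$ are observed at dates $t=1,\dots,T$. Limits are taken as $G\to\infty$ with $T$ fixed. Group $g$ has a treatment path $\bm D_g=(D_{g,1},\dots,D_{g,T})$, potential outcomes $Y_{g,t}(d_1,\dots,d_T)$, and observed outcomes $Y_{g,t}=Y_{g,t}(\bm D_g)$, stacked in $\bm Y_g$. We call $D_{g,1}$ its baseline. Its status-quo outcomes are $Y^*_{g,t}=Y_{g,t}(D_{g,1},\dots,D_{g,1})$, stacked in $\bm Y_g^*$.

\paragraph{Conditioning on the design.} As in the statement of dCDH's theorem, we condition on the whole sequence of treatment paths. We denote it by $\bm D=(\bm D_g)_{g\ge1}$, and use it in all conditional moments.

\subsection{Design}

\paragraph{First treatment changes.} Let $F_g$ be the first date at which $D_{g,t}\ne D_{g,1}$, and let $S_g\in\{-1,1\}$ be the sign of that change. If there is no such date, set $F_g=T+1$ and $S_g=0$. Let $\Dr$ be the set of baselines shared by two groups in the sample with different values of $F_g$. Among the sampled groups with baseline $d$, those with the largest $F_g$ are called the \emph{last switchers}, even if they never switch. Their number is $m_d$.

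\paragraph{Switchers and their controls.} Fix a horizon $\ell\ge1$. For $h\le G$, let
$$t_h=F_h-1+\ell,\qquad A_h=\{g\le G:\ D_{g,1}=D_{h,1},\ F_g>t_h\}.$$
The groups in $A_h$ are the controls of $h$. Let $\Sw=\{h\le G:A_h\neq\emptyset\}$ and $N_\ell=\#\Sw$. Let $v_{d,s}$ be the number of $h\in\Sw$ with $(D_{h,1},S_h)=(d,s)$. If $h\in\Sw$, then $D_{h,1}\in\Dr$, and $A_h$ contains every last switcher with that baseline. Dependence on $G$, and often on $\ell$, is left implicit.

\subsection{Identifying assumptions}

\begin{hyp}\label{a:na}
(No anticipation) $Y_{g,t}(d_1,\dots,d_T)$ does not depend on $d_{t+1},\dots,d_T$.
\end{hyp}

\begin{hyp}\label{a:pt}
(Parallel trends) For each $d\in\Dr$ and $t\ge2$, $E[Y^*_{g,t}-Y^*_{g,t-1}|\bm D]$ is the same for all groups with baseline $d$.
\end{hyp}

\section{Target parameter and estimator}

\subsection{Event-study effects}

\paragraph{Definition and estimation.} For $h\in\Sw$, write $\Delta_h\bm Y_g=Y_{g,t_h}-Y_{g,F_h-1}$. The parameter and the estimator are
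\begin{align*}
\delta_\ell&=\frac1{N_\ell}\sum_{h\in\Sw}S_h\,E[Y_{h,t_h}-Y^*_{h,t_h}|\bm D],\\
\DID_\ell&=\frac1{N_\ell}\sum_{h\in\Sw}S_h\,\DID_{h,\ell},\qquad
\DID_{h,\ell}=\Delta_h\bm Y_h-\frac1{\#A_h}\sum_{g\in A_h}\Delta_h\bm Y_g.
\end{align*}

\paragraph{The estimator as a sum over groups.} Collecting the terms that involve group $g$ gives $N_\ell\DID_\ell=\sum_{g=1}^GU_g$, where
\begin{equation}\label{eq:U}
U_g=1\{g\in\Sw\}\,S_g\,\Delta_g\bm Y_g-\sum_{h\in\Sw:\,g\in A_h}\frac{S_h}{\#A_h}\,\Delta_h\bm Y_g\;=:\;\sum_{t=1}^T\lambda_{g,t}Y_{g,t}.
\end{equation}
This is the variable that dCDH call $U^G_{g,\ell}$.\footnote{The sum of $S_h/\#A_h$ over the $h$ such that $t_h=t$ and $g\in A_h$ equals $1\{F_g>t\}N^g_{t,\ell}/N^g_t$ in their notation. Hence $\lambda_{g,t}$ is their $\lambda^G_{g,\ell,t}$.} The weights $\lambda_{g,t}$ are functions of the design, and they depend on $g$ only through $(D_{g,1},F_g,S_g)$.

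\subsection{Inference}

\paragraph{The confidence interval.} A \emph{cohort} consists of all the sampled groups with a given value of $(D_{g,1},F_g,S_g)$, where $D_{g,1}\in\Dr$. Let $\bar U_g$ be the average of $U_{g'}$ over the cohort of $g$. A group that belongs to no cohort has $U_g=0$, and we set $\bar U_g=0$. For $\alpha\in(0,1)$, let $z$ be the standard normal quantile of order $1-\alpha/2$, and define
$$\widehat\sigma^2_\ell=\frac1{N_\ell}\sum_{g=1}^G(U_g-\bar U_g)^2,\qquad
\CI_{1-\alpha}=\left[\DID_\ell\pm z\,\widehat\sigma_\ell/N_\ell^{1/2}\right].$$

\paragraph{Assumptions.} Let $\mathcal L$ be the set of horizons $\ell$ for which $N_\ell\to\infty$ almost surely (a.s.). The next three conditions are Assumptions 4--6 of dCDH.

\begin{hyp}\label{a:ind}
(Independence) Given $\bm D$, the vectors $\bm Y_1,\bm Y_2,\dots$ are independent.
\end{hyp}

\begin{hyp}\label{a:des}
(Design)
\begin{enumerate}
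\item A.s., $\#\Dr$ stays bounded.
\item $\mathcal L$ is not empty.
\item For each $\ell\in\mathcal L$, a.s., every $(d,s)$ with $v_{d,s}\to\infty$ satisfies $\liminf_G m_d/v_{d,s}>0$.
\end{enumerate}
\end{hyp}

\begin{hyp}\label{a:mom}
(Moments) For some $p>2$, a.s., $\sup_{g,t}E[|Y_{g,t}|^p|\bm D]<\infty$, and the eigenvalues of the matrices $V(\bm Y_g|\bm D)$, $g\ge1$, have a positive lower bound $\rho$.
\end{hyp}

Like the theorem itself, Point 3 of Assumption \ref{a:des} is understood along each realization of the design.\footnote{The wording in dCDH could also be read as restricting only the pairs $(d,s)$ for which $\Pr(v_{d,s}\to\infty)=1$. For a non-random design this is the same condition. For a random design it cannot be the intended one, as the theorem would fail. Take $T=2$, let one fair coin choose a common baseline in $\{0,1\}$, and let every group but the first raise its treatment at date 2. No pair is then restricted. With i.i.d.\ standard normal outcomes unrelated to the treatment, $\delta_1=0$ while $\DID_1\to Y_{1,1}-Y_{1,2}$.}

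\paragraph{Asymptotic results.}

\begin{thm}\label{thm:main}
(Theorem 1 of dCDH) Let Assumptions \ref{a:na}--\ref{a:mom} hold, and let $\ell\in\mathcal L$. Conditional on $\bm D$, a.s.:
\begin{enumerate}
\item $\DID_\ell-\delta_\ell\convP0$.
\item $\sqrt{N_\ell}\,(\DID_\ell-\delta_\ell)\Big/\left(\frac1{N_\ell}\sum_{g=1}^GV(U_g|\bm D)\right)^{1/2}\convL\mathcal N(0,1)$.
\item $\liminf_G\Pr[\delta_\ell\in\CI_{1-\alpha}|\bm D]\ge1-\alpha$.
\item $\Pr[\delta_\ell\in\CI_{1-\alpha}|\bm D]\to1-\alpha$ if, in place of Assumption \ref{a:ind}, the pairs $(\bm D_g,\bm Y_g)$ are i.i.d.\ and $(D_{g,1},F_g,S_g)$ determines $\bm D_g$.
\end{enumerate}
\end{thm}

\paragraph{The two ingredients of the proof.} The first lemma is a counting argument. Let $b_g=\sum_t|\lambda_{g,t}|$ be the total weight on group $g$.

\begin{lem}\label{lem:weights}
In any design, $\sum_gb_g\le4N_\ell$, and $|\lambda_{g,t_g}|=1$ for all $g\in\Sw$. If Assumption \ref{a:des} holds and $\ell\in\mathcal L$, then $B:=\sup_G\max_{g\le G}b_g$ is a.s.\ finite.
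\end{lem}

The second lemma makes no reference to panels or treatments.

\begin{lem}\label{lem:proj}
For each $G$, let $\bm U=\bm\mu+\bm\eps\in\mathbb R^G$, where $\bm\mu$ is non-random and $\bm\eps$ has independent, centered coordinates with $\tau^2:=\sum_gE\eps_g^2\in(0,\infty)$. Let $H\subset\mathbb R^G$ be a non-random subspace of dimension at most $K$, where $K$ does not depend on $G$. Suppose that for some $p\in(2,4]$,
$$\Lambda:=\tau^{-p}\sum_gE|\eps_g|^p\to0.$$
Then $\sum_g\eps_g/\tau\convL\mathcal N(0,1)$, and
$$\liminf_G\,\Pr\Big[\Big|\sum_g\eps_g\Big|\le z\dist(\bm U,H)\Big]\ge1-\alpha.$$
If $\bm\mu\in H$ for all $G$, this probability tends to $1-\alpha$.
\end{lem}

Lemma \ref{lem:proj} shows that Lyapunov's condition, which one checks anyway to obtain normality, also delivers both coverage claims. It puts no restriction on the means or on the sizes of the cohorts.

\subsection{Extension}

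\paragraph{Few control groups.} Point 3 of Assumption \ref{a:des} asks that the number of last switchers grow at least in proportion to the number of groups they serve as controls for. In fact, it may grow arbitrarily slowly. This result is not used to prove Theorem \ref{thm:main}.

\begin{prop}\label{prop:slow}
Theorem \ref{thm:main} remains true if, in Point 3 of Assumption \ref{a:des}, $\liminf_Gm_d/v_{d,s}>0$ is weakened to $m_d\to\infty$.
\end{prop}

\appendix
\section{Proofs}

\subsection{Lemma \ref{lem:weights}}

By \eqref{eq:U},
\begin{equation}\label{eq:b}
b_g\le2\times1\{g\in\Sw\}+\sum_{h\in\Sw:\,g\in A_h}\frac2{\#A_h}.
\end{equation}
Summing over $g$ gives $\sum_gb_g\le4N_\ell$. The sum over $h$ in \eqref{eq:U} involves only dates before $F_g$, whereas $t_g\ge F_g$. Hence $\lambda_{g,t_g}=S_g=\pm1$ for $g\in\Sw$.

If $D_{g,1}\notin\Dr$, then $b_g=0$. If $D_{g,1}=d\in\Dr$, each set $A_h$ in \eqref{eq:b} has at least $m_d\ge1$ elements, so
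$$b_g\le2+2(v_{d,1}+v_{d,-1})/m_d.$$
The sets $\Dr$ and $\Sw$ increase with $G$. Thus only finitely many $d$ ever occur, by Point 1 of Assumption \ref{a:des}, and each $v_{d,s}$ is either bounded or tends to infinity. The ratio $v_{d,s}/m_d$ is bounded in both cases, in the second by Point 3. \hfill$\square$

\subsection{Lemma \ref{lem:proj}}

Rescale so that $\tau=1$. Lyapunov's theorem \citep[Theorem 27.3]{Billingsley} states that if, for each $G$, the $\eps_g$ are independent and centered with variances summing to one, and $\sum_gE|\eps_g|^p\to0$ for some $p>2$, then $\sum_g\eps_g\convL\mathcal N(0,1)$. This is the first claim.

Let $\Pi$ be the orthogonal projection onto $H+\mathbb R\bm\mu$, a non-random matrix. By \eqref{eq:key} and Pythagoras' theorem,
\begin{equation}\label{eq:R}
\dist(\bm U,H)\ge R:=\left(\|\bm\eps\|^2-\|\Pi\bm\eps\|^2\right)^{1/2},\quad\text{with equality if }\bm\mu\in H.
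\end{equation}
The diagonal entries of $\Pi$ are non-negative and sum to its rank. Also, $E\eps_g^2\le(E|\eps_g|^p)^{2/p}\le\Lambda^{2/p}$. Therefore,
$$E\|\Pi\bm\eps\|^2=\sum_g\Pi_{gg}\,E\eps_g^2\le(K+1)\Lambda^{2/p}\to0.$$
Next, let $Z_g=\min(\eps_g^2,1)$. As $2<p\le4$, both $Z_g^2$ and $\eps_g^2-Z_g$ lie in $[0,|\eps_g|^p]$. Therefore,
$$E\big|\|\bm\eps\|^2-1\big|\le\Big(\sum_gV(Z_g)\Big)^{1/2}+2\sum_gE(\eps_g^2-Z_g)\le\Lambda^{1/2}+2\Lambda\to0.$$
Hence $R\convP1$, and $\Pr[|\sum_g\eps_g|\le zR]\to1-\alpha$ by Slutsky's lemma. The two remaining claims now follow from \eqref{eq:R}. \hfill$\square$

\subsection{Theorem \ref{thm:main}}

Fix a realization of $\bm D$ for which the assumptions hold and $N_\ell\to\infty$, and drop the conditioning from the notation. Constants may depend on this realization. By Jensen's inequality, we may take $p\le4$. Let $\mu_g=EU_g$ and $\eps_g=U_g-\mu_g$, and define $\tau$ and $\Lambda$ as in Lemma \ref{lem:proj}. The $\eps_g$ are independent by Assumption \ref{a:ind}.

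\paragraph{1. Centering.} Every outcome in $\DID_{h,\ell}$ other than $Y_{h,t_h}$ precedes its group's first treatment change, so it equals the status-quo outcome by Assumption \ref{a:na}. Summing Assumption \ref{a:pt} over $t=F_h,\dots,t_h$ gives $E\Delta_h\bm Y^*_g=E\Delta_h\bm Y^*_h$ for all $g\in A_h$. Hence $E\,\DID_{h,\ell}=E[Y_{h,t_h}-Y^*_{h,t_h}]$, and
\begin{equation}\label{eq:center}
N_\ell(\DID_\ell-\delta_\ell)=\sum_g\eps_g.
\end{equation}

\paragraph{2. Moments.} Let $M=2\sup_{g,t}(E|Y_{g,t}|^p)^{1/p}$. By Assumption \ref{a:mom} and Minkowski's inequality,
\begin{equation}\label{eq:mom}
E\eps_g^2\ge\rho\sum_t\lambda_{g,t}^2,\qquad E|\eps_g|^q\le(Mb_g)^q\quad\text{for }q\in\{2,p\}.
\end{equation}
Lemma \ref{lem:weights} then gives $\tau^2\ge\rho N_\ell$ and $\sum_gE|\eps_g|^q\le4M^qB^{q-1}N_\ell$. Thus $\tau=O(N_\ell^{1/2})$ and $\Lambda=O(N_\ell^{1-p/2})$, so
\begin{equation}\label{eq:two}
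\tau/N_\ell\to0\qquad\text{and}\qquad\Lambda\to0.
\end{equation}

\paragraph{3. Conclusion.} Point 1 follows from \eqref{eq:center}, \eqref{eq:two} and Chebyshev's inequality. Let $H$ be the span of the cohort indicators. Its dimension is at most $2T\,\#\Dr$, which is bounded. The projection of $\bm U=(U_g)_{g\le G}$ onto $H$ is $(\bar U_g)_{g\le G}$, so $N_\ell\widehat\sigma_\ell^2=\dist(\bm U,H)^2$. By \eqref{eq:center},
$$\delta_\ell\in\CI_{1-\alpha}\iff\Big|\sum_g\eps_g\Big|\le z\dist(\bm U,H),$$
and the statistic in Point 2 equals $\sum_g\eps_g/\tau$. Lemma \ref{lem:proj} gives Points 2 and 3.

Under the conditions of Point 4, the pairs $(\bm D_g,\bm Y_g)$ are i.i.d. So Assumption \ref{a:ind} holds, and $E[\bm Y_g|\bm D]=\phi(\bm D_g)$ for one function $\phi$ common to all groups. The members of a cohort share their path $\bm D_g$ and their weights $\lambda_{g,t}$, hence their mean $\mu_g$. Outside the cohorts, $\mu_g=0$. Thus $\bm\mu\in H$, and Lemma \ref{lem:proj} gives Point 4. \hfill$\square$

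\subsection{Proposition \ref{prop:slow}}

Point 3 of Assumption \ref{a:des} was used only to show that $B<\infty$, and this only to obtain \eqref{eq:two}. So it suffices to prove \eqref{eq:two} again. We still have \eqref{eq:mom}, $\sum_gb_g\le4N_\ell$, and $\tau^2\ge\rho N_\ell\to\infty$.

Fix one of the finitely many baselines $d$ that ever belong to $\Dr$. For $t\ge1$, let $c_t$ be the sum of $S_h/\#A_h$ over the $h\in\Sw$ with baseline $d$ and $t_h=t$, so that $c_t=0$ unless $\ell<t\le T$. For a group $g$ with baseline $d$, the sum over $h$ in \eqref{eq:U} equals $\sum_{\ell<t<F_g}c_t(Y_{g,t}-Y_{g,t-\ell})$. Hence $b_g\le2+2\sum_t|c_t|$.

Each of the $m_d$ last switchers lies outside $\Sw$ and is a control for every $h\in\Sw$ with baseline $d$, so its weights are $\lambda_{g,t}=c_{t+\ell}-c_t$. By \eqref{eq:mom}, $\tau^2\ge\rho m_d(c_{t+\ell}-c_t)^2$ for all $t$. Telescoping along $t,t+\ell,t+2\ell,\dots$ gives
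$$|c_t|\le T\tau/(\rho m_d)^{1/2}.$$
If $m_d\to\infty$, this shows that $c_t=o(\tau)$. Otherwise $v_{d,1}$ and $v_{d,-1}$ are bounded, so $c_t$ is bounded, and again $c_t=o(\tau)$. Therefore $\eta:=\max_gb_g/\tau\to0$.

By \eqref{eq:mom}, $\tau^2\le M^2\sum_gb_g^2\le4M^2\eta\tau N_\ell$, so $\tau/N_\ell\le4M^2\eta\to0$. By the Cauchy--Schwarz inequality and \eqref{eq:mom}, $\sum_gb_g^2\le T\tau^2/\rho$, so
$$\Lambda\le M^p\eta^{p-2}\tau^{-2}\sum_gb_g^2\le M^p\eta^{p-2}T/\rho\to0.$$
This proves \eqref{eq:two}. \hfill$\square$

\end{document}
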